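# ADAPTIVE STOCHASTIC APPROXIMATION FOR INDIVIDUAL ERROR SEQUENCES

Claude

*Autonomous unpublished manuscript*

> If $y=\beta(x-\theta)+\varepsilon$ and $\beta$ is known, the Robbins–Monro design has cost $\sum(x_i-\theta)^2$ equal, apart from its first term, to $A_n/\beta^2$, where $A_n$ is the sum of the squared running means of the errors. This holds for every error sequence. We ask how much of it survives, for nonrandomized designs, when only bounds $0<b\le\beta\le B$ are known. One design is shown to do asymptotically at least as well whenever $A_n\to\infty$ and $A_n-A_{n-1}=o(A_n/n)$, even for the nonlinear regression functions of Lai and Robbins. No design can do so if $o$ is replaced by $O$. In the linear model, the smallest asymptotic cost ratio that can be guaranteed for all errors with $A_n\to\infty$ is asymptotic to $\{\log\kappa/(2\log\log\kappa)\}^2$ as $\kappa=B/b\to\infty$.

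*Key words and phrases.* Adaptive design, stochastic approximation, individual sequences, logarithmic cost, competitive ratio, Hardy's inequality.

## 1. Introduction.

Suppose that responses are observed according to

$$y_i=M(x_i)+\varepsilon_i,\qquad i=1,2,\dots. \tag{1.1}$$

Except where a distribution is specified, the errors $\varepsilon_i$ are arbitrary real numbers. The Borel function $M$ is assumed to satisfy, for known constants $0<b<B$,

$$M(\theta)=0,\qquad M'(\theta)=\beta\in[b,B], \tag{1.2}$$

$$\inf\{(x-\theta)M(x):\ s\le|x-\theta|\le 1/s\}>0\qquad(0<s<1), \tag{1.3}$$

$$\sup_x|M(x)|/(1+|x|)<\infty. \tag{1.4}$$

A *design* consists of an initial level $x_1$ and rules giving each $x_{n+1}$ as a function of $y_1,\dots,y_n$. All designs in this paper are therefore nonrandomized. For a sequence $f$, we write $\bar f_n=n^{-1}\sum_1^nf_i$, $\bar{\bar f}_n=n^{-1}\sum_1^n\bar f_i$ and $\|f\|_n^2=\sum_1^nf_i^2$. Put

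$$C_n=\sum_1^n(x_i-\theta)^2,\qquad A_n=\sum_1^n\bar\varepsilon_i^{\,2},\qquad \kappa=B/b.$$

Lai and Robbins [10] call $C_n$ the cost of the design. They begin with the linear model $M(x)=\beta(x-\theta)$, in which $\bar x_n-\bar y_n/\beta=\theta-\bar\varepsilon_n/\beta$ for any levels. When $\beta$ is known, the design $x_{n+1}=\bar x_n-\bar y_n/\beta$ thus has

$$C_{n+1}=(x_1-\theta)^2+A_n/\beta^2. \tag{1.5}$$

For i.i.d. errors with mean $0$ and variance $\sigma^2$, they show that $A_n/\log n\to\sigma^2$ a.s. (their Corollary 1), and that this design has the properties

$$n^{1/2}(x_n-\theta)\to_{\mathcal L}N(0,\sigma^2/\beta^2),\qquad \limsup\,(n/2\log\log n)^{1/2}|x_n-\theta|=\sigma/\beta\ \text{ a.s.}, \tag{1.6}$$

$$C_n/\log n\to\sigma^2/\beta^2\ \text{ a.s.} \tag{1.7}$$

They then recover (1.6) and (1.7) for unknown $\beta$ and smooth $M$ by estimating $\beta$ consistently, either by least squares or by a modification of Venter's pairwise sampling [13].

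The identity (1.5) involves no probability, but the consistency of a slope estimate does. For example, the pairwise scheme in Theorem 7(i) of [10] samples at $x_j\pm a_j$. In the linear model, add $\pm\lambda a_j$ to the two errors of the $j$th pair, where $\lambda\ne0$ is small. This changes $A_n$ by only $O(1)$. Yet the slope estimate now tends to $\beta+\lambda$, and by Theorem 4 of [10] the cost is multiplied asymptotically by $(1-\lambda^2/\beta^2)^{-1}$. We therefore ask for which error sequences the cost (1.5) can be matched without knowledge of $\beta$.

Our positive answer requires only that

$$A_n\to\infty,\qquad n\bar\varepsilon_n^{\,2}=o(A_n). \tag{1.8}$$

The second condition says that $A_n-A_{n-1}=o(A_n/n)$, a form of slow variation. To describe the design, fix $0<\delta<1$ and let

$$G_n=1+\|\bar y\|_n^2,\qquad \tau_n=\delta\{\min(G_n,n^{1/2})/n\}^{1/2}.$$

Starting from $c_1=1/b$, define

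$$t_n=b^{-1}-(b^{-1}-c_n)\min(1,\tau_n/|\bar y_n|),\qquad x_{n+1}=\bar x_n-t_n\bar y_n, \tag{1.9}$$

$$q_n=\bar y_n\Big(\frac n{n+1}\,t_n\bar{\bar y}_n-c_n\bar y_n\Big),\qquad c_{n+1}=B^{-1}\vee\{b^{-1}\wedge(c_n+2q_n/G_n)\}. \tag{1.10}$$

Thus $t_n=c_n$ when $|\bar y_n|\le\tau_n$, and $c_n\le t_n\le1/b$ always.

**THEOREM 1.** *There is a $\delta>0$, depending only on $b$ and $B$, for which the design* (1.9)–(1.10) *has the following properties under* (1.2)–(1.4).

(i) *For every error sequence satisfying* (1.8),

$$\limsup\beta^2C_{n+1}/A_n\le1.$$

(ii) *If* (1.8) *holds and $M(x)=\beta(x-\theta)+O(|x-\theta|^{1+\eta})$ as $x\to\theta$ for some $\eta>0$, then*

$$\beta^2C_{n+1}\le A_n+O\big(\max_{i\le n}i\bar\varepsilon_i^{\,2}\cdot\log A_n\big).$$

(iii) *If the errors are i.i.d. with mean $0$ and variance $0<\sigma^2<\infty$, then $t_n\to1/\beta$ a.s., and* (1.6) *and* (1.7) *hold.*

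Parts (i) and (ii) concern the realized errors, which may depend on one another and on the levels in any way. For instance, (1.8) holds a.s. whenever $\sum_1^n\varepsilon_i$ is a.s. within $o(n^{1/2})$ of a nondegenerate driftless Brownian motion. For the errors of (iii), the remainder in (ii) is $O((\log\log n)^2)$ a.s.

The next theorem shows that the $o$ in (1.8) cannot be weakened to $O$, however close $b$ is to $B$.

**THEOREM 2.** *There is a $\gamma>1$, depending only on $b$ and $B$, with the following property. For every design there exist $\beta\in\{b,B\}$, $\theta$, and errors satisfying*

$$A_n\asymp\log n,\qquad n\bar\varepsilon_n^{\,2}=O(\log n),\qquad\varepsilon_n^2=O(\log n), \tag{1.11}$$

*for which, in the linear model, $\limsup\beta^2C_{n+1}/A_n\ge\gamma^2$. Moreover, every $\gamma\ge1$ such that*

$$(3\gamma)^{2\gamma+4}\le\kappa \tag{1.12}$$

*has this property.*

In particular, no design keeps the ratio bounded over all $\beta>0$ and all such errors. This contrasts with the i.i.d. case, where prior bounds on the slope can be dispensed with [10].

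The lower bound is asymptotically exact, constant included. In the linear model, let

$$R(\kappa)=\inf_{\text{designs}}\ \sup\ \limsup_{n\to\infty}\beta^2C_{n+1}/A_n,$$

where the supremum is over $\beta\in[b,B]$, all $\theta$, and all errors with $A_n\to\infty$. Rescaling the responses shows that this depends on $b$ and $B$ only through $\kappa$.

**THEOREM 3.** *We have $1<R(\kappa)<\infty$ for every $\kappa>1$, and*

$$R(\kappa)\sim\Big(\frac{\log\kappa}{2\log\log\kappa}\Big)^2\qquad\text{as }\kappa\to\infty.$$

The theory of [10] was continued by Lai and Robbins [11] and Wei [16], and Liu [12] has recently obtained a logarithm law for self-tuning regulators with unknown gain. These results assume independent or martingale difference errors. Conditions on individual error sequences for the convergence of stochastic approximation with prescribed gains, and for given rates of convergence, appear in [15] and [3]. They do not address adaptation to the optimal constant.

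Worst-case bounds have been studied in adaptive control; see [14], [9], [2], and the exact minimax value for a scalar plant with an unknown pole in [7]. Those papers treat time-invariant plants and compare the state with the size of the disturbances, whereas our standard of comparison is (1.5). We know of no earlier form of Theorems 1–3.

Three ideas are borrowed. Letting the responses adjust the gain goes back to Kesten [8]. The quadratic potential in Section 2 is that of logarithmic regret bounds for online gradient descent [6]. Probes scaled by the observed energy, as in Section 4, are used in [2].

Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4. All three proofs use the following classical facts, which include Hardy's inequality.

**LEMMA 1.** *For every real sequence $f$,*

$$\|f-\bar f\|_n^2\le\|f\|_n^2-n\bar f_n^{\,2}\le2\|f-\bar f\|_n^2, \tag{1.13}$$

$$n\bar f_n^{\,2}+\|\bar f\|_n^2\le2\|f\|_n\|\bar f\|_n. \tag{1.14}$$

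*In particular, $n\bar f_n^{\,2}\le\|f\|_n^2$ and $\|\bar f\|_n\le2\|f\|_n$.*

PROOF. The middle member of (1.13) equals $\sum_2^n\frac i{i-1}(f_i-\bar f_i)^2$. Expanding the left member and using the Schwarz inequality gives (1.14). □

## 2. Asymptotic properties of the design (1.9)–(1.10).

In this section (1.2)–(1.4) and (1.8) are assumed. The letter $K$ denotes constants depending only on $b$ and $B$, and in particular not on $\delta$. The symbols $O$, $o$ and the phrase "large $n$" may depend on everything. We note that (1.8) implies $A_n=n^{o(1)}$ and $|\bar\varepsilon_n|\le n^{-1/2+o(1)}$.

Put $\omega_n=\beta(x_n-\theta)-M(x_n)$ and

$$p_n=\bar x_n-\theta,\qquad w_n=p_n-\bar y_n/\beta=(\bar\omega_n-\bar\varepsilon_n)/\beta,\qquad D_n=\beta^{-1}-c_n,$$

$$Z_n=1+\max_{i\le n}iw_i^2,\qquad\mu_n=|p_{n+1}|+|\bar y_n|+|\bar{\bar y}_n|.$$

From (1.9), (1.10) and Lemma 1 we have

$$x_{n+1}-\theta=w_n+(\beta^{-1}-t_n)\bar y_n,\qquad p_{n+1}=p_n-t_n\bar y_n/(n+1), \tag{2.1}$$

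$$|q_n|\le K\mu_n^2,\qquad\sum_1^n|q_i|\le KG_n,\qquad|c_{n+1}-c_n|\le2|q_n|/G_n. \tag{2.2}$$

**LEMMA 2.** *We have $x_n\to\theta$ and*

$$G_n\asymp A_n+C_n,\qquad Z_n=o(G_n),\qquad\|\beta w+\bar\varepsilon\|_n^2=o(G_n). \tag{2.3}$$

*If $\delta$ is small enough, then for large $n$,*

$$\tau_n=\delta(G_n/n)^{1/2},\qquad|p_n|+\mu_n\le K\tau_n,\qquad|c_{n+1}-c_n|\le K\delta^2/n. \tag{2.4}$$

PROOF. Let $d_n=(1-bt_n)\bar y_n$. Then $|d_n|\le\tau_n\le n^{-1/4}$ and $x_{n+1}=\bar x_n-(\bar y_n-d_n)/b$. Define $\zeta_n$ by $\bar\zeta_n=\bar\varepsilon_n-d_n$. By the algebraic equivalence in Lemma 1 of [10],

$$x_{n+1}=x_n-\{M(x_n)+\zeta_n\}/(bn).$$

Under (1.2)–(1.4), such a recursion converges to $\theta$ whenever $\sum\zeta_n/n$ converges. This is Blum's argument [1], stated as Lemma 5 of [10]. Here the series converges by partial summation, since $\bar\zeta_n=O(n^{-1/4})$.

Hence $x_n\to\theta$, and so $\|\omega\|_n^2=o(C_n)+O(1)$. By Lemma 1 and (1.8), both $Z_n$ and $\|\beta w+\bar\varepsilon\|_n^2$ are $o(A_n+C_n)$.

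Since $\bar y_n=\beta(p_n-w_n)$, we can write

$$(n+1)p_{n+1}=(n+1-\beta/b)p_n+(\beta w_n+d_n)/b.$$

As $\beta\ge b$, it follows that $(n+1)|p_{n+1}|\le n|p_n|+(\beta|w_n|+\tau_n)/b$ for large $n$. Summing gives

$$n^{1/2}|p_n|\le K(Z_n^{1/2}+\delta G_n^{1/2})+o(1). \tag{2.5}$$

Also $|x_i-\bar x_i|\le|\bar y_{i-1}|/b$ for $i\ge2$, so (1.13) gives $C_n=O(G_n+Z_n)$. Moreover, $\beta\|w\|_n$ and $\|\bar y\|_n$ differ by at most $\beta\|p\|_n\le2\beta C_n^{1/2}$. Therefore $G_n=O(A_n+C_n)$ and $A_n+C_n=O(G_n)+o(A_n+C_n)$, which proves (2.3).

By (2.3) and (2.5), $|p_n|\le K\delta(G_n/n)^{1/2}$ for large $n$. The same bound follows in turn for $|\bar y_n|$, $|p_{n+1}|$ and, by averaging, $|\bar{\bar y}_n|$. Thus $G_n-G_{n-1}\le K\delta^2G_n/n$ for large $n$, so that $G_n=o(n^{1/2})$ if $\delta$ is small. Together with (2.2), this gives (2.4). □

Let $u_n=p_n-c_n\bar y_n=w_n+D_n\bar y_n$, the value that $x_{n+1}-\theta$ would take if $c_n$ were used in place of $t_n$. The next lemma shows that raising the gain from $c_n$ to $t_n$ eventually does no harm.

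**LEMMA 3.** *If $\delta$ is small enough, then for large $n$ the inequality $|\bar y_n|>\tau_n$ implies $\beta t_n\le0.9$. Consequently $|x_{n+1}-\theta|\le|u_n|$ for large $n$.*

PROOF. Let $s_n=\beta|p_n|/\tau_n$. By Lemma 2, $s_n=|\bar y_n|/\tau_n+o(1)$, and $s_n\le K_1$ for large $n$, where $K_1\ge1$ depends only on $b$ and $B$. By (2.1), $s_{n+1}\le s_n+O(1/n)$.

The function $\varphi(c,s)=b^{-1}-(b^{-1}-c)\min(1,1/s)$ is nondecreasing and Lipschitz in $s$, and has Lipschitz constant $1$ in $c$. We have $t_n=\varphi(c_n,s_n)+o(1)$. If $i$ is large, $s_i\ge\frac12$ and $\beta t_i\ge0.8$, then $\bar y_i\sim\beta p_i$, and (2.1) gives $|p_{i+1}|\le|p_i|\{i/(i+1)\}^{3/4}$. Since $G_{i+1}\ge G_i$, it follows that

$$s_i\ge s_{i+1}\{(i+1)/i\}^{1/4}. \tag{2.6}$$

Put $L=(4K_1)^4$. By (2.4), we may take $\delta$ so small that $|c_i-c_n|\le1/(20B)$ for $n/L\le i\le n$ and large $n$.

Suppose that $|\bar y_n|>\tau_n$ and $\beta t_n>0.9$ for a large $n$. Then $s_n\ge\frac34$. If $n/L\le i<n$ and $s_{i+1}\ge s_n$, then $s_i\ge s_n-o(1)\ge\frac12$ and

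$$t_i\ge t_n-1/(20B)-o(1)\ge0.8/\beta.$$

So (2.6) holds, and $s_i\ge s_n$. Backward induction gives $s_i\ge\frac34(n/i)^{1/4}>K_1$ at $i=\lceil n/L\rceil$, a contradiction.

If $|\bar y_n|\le\tau_n$, then $x_{n+1}-\theta=u_n$. Otherwise, for large $n$, we have $0.1/\beta\le\beta^{-1}-t_n\le D_n$ and $w_n=o(|\bar y_n|)$, and the last assertion follows from (2.1). □

**LEMMA 4.** *If $\delta$ is small enough, then*

$$C_{n+1}+\tfrac14G_nD_{n+1}^2\le\|w\|_n^2+O\Big(Z_n+\sum_1^nZ_i|q_i|/G_i\Big). \tag{2.7}$$

PROOF. Let $Q_n=np_{n+1}\bar{\bar y}_n$, $Q_0=0$ and $G_0=1$. By (2.1),

$$\bar y_nu_n=q_n+Q_n-Q_{n-1}. \tag{2.8}$$

This identity is the reason for (1.10). The derivative of $(p_n-c\bar y_n)^2$ at $c_n$ is $-2\bar y_nu_n$, which involves the unknown $\theta$. By (2.8), it differs from the observable quantity $-2q_n$ by a telescoping term.

Since $1/\beta\in[1/B,1/b]$, we have $|D_{i+1}|\le|D_i-2q_i/G_i|$. Hence

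$$\tfrac12G_iD_{i+1}^2-\tfrac12G_{i-1}D_i^2\le\tfrac12D_i^2\bar y_i^{\,2}-2D_iq_i+2q_i^2/G_i.$$

Add to this the identity $u_i^2-w_i^2=2D_i\bar y_iu_i-D_i^2\bar y_i^{\,2}$, use (2.8), and sum by parts. With $g_i=|D_i\bar y_i|$, and in view of (2.2) and $|Q_i|\le i\mu_i^2$, we obtain

$$\|u\|_n^2-\|w\|_n^2+\tfrac12\|g\|_n^2+\tfrac12G_nD_{n+1}^2\le K+2|D_{n+1}Q_n|+K\sum_1^ni\mu_i^2|q_i|/G_i. \tag{2.9}$$

By Lemma 3, $|x_{i+1}-\theta|\le(Z_i/i)^{1/2}+g_i$ for large $i$. Averaging shows that $|p_n|$ and $|p_{n+1}|$ are at most $3(Z_n/n)^{1/2}+\bar g_n$ for large $n$. Using $\bar y_n=\beta(p_n-w_n)$ and averaging once more, we get, for large $n$,

$$\mu_n\le K\{(Z_n/n)^{1/2}+f_n\},\qquad\text{where } f=\bar g+\bar{\bar g},\quad\|f\|_n\le6\|g\|_n.$$

For large $i$, then, either $i\mu_i^2\le KZ_i$ or $\mu_i\le Kf_i$. In the second case $i\mu_i^2|q_i|/G_i\le K\delta^2f_i^2$, by (2.2) and (2.4). The last sum in (2.9) is therefore at most

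$$K\delta^2\|g\|_n^2+K\sum_1^nZ_i|q_i|/G_i+O(1).$$

Finally, $n^{1/2}|p_{n+1}|\le3Z_n^{1/2}+\|g\|_n$ and $n^{1/2}|\bar{\bar y}_n|\le K\delta G_n^{1/2}$ for large $n$. Thus

$$2|D_{n+1}Q_n|\le K\delta(Z_n+\|g\|_n^2+G_nD_{n+1}^2).$$

For small $\delta$, the multiples of $\|g\|_n^2$ and $G_nD_{n+1}^2$ are absorbed by the left side of (2.9). Since $C_{n+1}\le\|u\|_n^2+O(1)$ by Lemma 3, (2.7) follows. □

PROOF OF THEOREM 1(i). By (2.2) and (2.3), the remainder in (2.7) is $o(G_n)$, and $\beta^2\|w\|_n^2=A_n+o(G_n)$. Hence $\beta^2C_{n+1}\le A_n+o(A_n+C_n)$, as required. It also follows that $G_n\asymp A_n$. □

PROOF OF THEOREM 1(ii). We may assume $\eta<1$. By (2.4), $|x_n-\theta|\le n^{-1/2+o(1)}$, and so $\bar\omega_n=O(n^{-1/2-\eta/4})$. Therefore $\beta^2\|w\|_n^2=A_n+O(1)$ and $Z_n=O(\max_{i\le n}i\bar\varepsilon_i^{\,2})$. Partial summation and (2.2) give $\sum_1^n|q_i|/G_i\le K(1+\log G_n)$. Now apply (2.7). □

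PROOF OF THEOREM 1(iii). Condition (1.8) holds a.s., by Corollary 1 of [10] and the law of the iterated logarithm. The relations below hold with probability 1. Let $S_n=n\bar\varepsilon_n$. By (2.1),

$$F_n:=\sum_1^nt_i\bar y_iS_i/(i+1)=\sum_1^np_i\varepsilon_i-p_{n+1}S_n.$$

Since $p_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$, the martingale strong law [4] gives $\sum_1^np_i\varepsilon_i=o(\|p\|_n^2)+O(1)$. Hence $F_n=o(G_n)$, by (1.8) and Lemma 2.

Put $\psi(t)=(\beta t)^{-1}-1$. Along the indices with $t_i\ne c_i$ we have $\bar\varepsilon_i=o(|\bar y_i|)$. Therefore, by partial summation and (2.2),

$$\begin{aligned}\sum_1^n(\beta^{-1}-t_i)\bar y_i\bar\varepsilon_i&=\sum_1^n\psi(c_i)(F_i-F_{i-1})+o(G_n)\\&=O\Big(|F_n|+\sum_1^n|F_iq_i|/G_i\Big)+o(G_n)=o(G_n).\end{aligned}$$

By (2.3), the same holds with $w_i$ in place of $\bar\varepsilon_i$. Squaring the first equation of (2.1) now gives $C_{n+1}\ge\|w\|_n^2-o(G_n)$. Comparison with (2.7) proves (1.7) and shows that $D_n\to0$. By Lemma 3, $t_n=c_n$ for large $n$, so $t_n\to1/\beta$.

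Let $\Xi_n=\sum_1^n|x_i-\theta|$, which tends to $\infty$. From (2.1),

$$x_{n+1}-\theta=-\bar\varepsilon_n/\beta+o(|\bar\varepsilon_n|+\Xi_n/n). \tag{2.10}$$

Thus $\Xi_{n+1}\le(1+1/n)^{1/4}\Xi_n+2|\bar\varepsilon_n|/\beta$ for large $n$, and so $\Xi_n=O(\Xi_n^*)$, where $\Xi_n^*=n^{1/4}(1+\sum_1^ni^{-1/4}|\bar\varepsilon_i|)$. We have $E\Xi_n^*=O(n^{1/2})$ and $\Xi_n^*=O((n\log\log n)^{1/2})$ a.s. Hence (1.6) follows from (2.10) and the corresponding limit theorems for $\bar\varepsilon_n$. □

## 3. Lower bounds for arbitrary designs.

The model is linear from now on. Fix a design. A sequence of responses $y$ determines the levels, and any pair $(\beta,\theta)$ explains these responses by the errors $\varepsilon_i(\beta,\theta)=y_i-\beta(x_i-\theta)$. We write $C_n(\theta)$ and $A_n(\beta,\theta)$ accordingly, and say that the design *fails at time $n$ for $(\beta,\theta)$* if

$$\beta^2C_{n+1}(\theta)>\gamma^2A_n(\beta,\theta). \tag{3.1}$$

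This condition involves only $y_1,\dots,y_n$, and it is open in $\theta$.

The idea is to shift the responses suddenly by $-H$ at time $m$. If the slope is $b$, the levels must move by about $H/b$ before a time of order $\gamma^2m$. If the slope is $B$, the same responses allow $\|\bar x-\theta\|_n$ to grow only like $(n/m)^\gamma$, starting from a scale proportional to $1/B$.

We use as background the errors $\varepsilon^\circ$ with running means

$$\bar\varepsilon_n^{\,\circ}=\sin\sqrt n-\sin\sqrt{n-1}=\cos\sqrt n/(2\sqrt n)+O(1/n).$$

Both $\varepsilon_n^\circ$ and $n^{1/2}\bar\varepsilon_n^{\,\circ}$ are bounded. Also $\|\bar\varepsilon^{\,\circ}\|_n^2\asymp\log n$, and $\|\bar\varepsilon^{\,\circ}\|_n^2\le\frac12\log n$ for large $n$.

Let $\mathcal E$ be the class of sequences $\varepsilon=\varepsilon^\circ+\phi$ with $\|\phi\|_n^2=O(\log n)$. For such $\phi$, the Schwarz inequality on dyadic blocks gives

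$$\sum|\bar\phi_n-\bar\phi_{n-1}|=\sum|\phi_n-\bar\phi_n|/(n-1)<\infty.$$

The partial sums of $\bar\varepsilon^{\,\circ}$ are bounded, so $\sum_1^n\bar\varepsilon_i^{\,\circ}\bar\phi_i=O(1)$ and

$$A_n=\|\bar\varepsilon^{\,\circ}\|_n^2+\|\bar\phi\|_n^2+O(1). \tag{3.2}$$

By Lemma 1, every member of $\mathcal E$ satisfies (1.11). To prove Theorem 2 it therefore suffices to derive a contradiction from the assumption

$$\limsup\beta^2C_{n+1}/A_n<\gamma^2\qquad\text{for all }\beta\in\{b,B\},\ \text{all }\theta,\ \text{and all }\varepsilon\in\mathcal E. \tag{3.3}$$

Call a pair $(y,\theta)$ *quiet* if $\varepsilon_i(b,\theta)=\varepsilon_i^\circ$ for all large $i$.

**LEMMA 5.** *Suppose that $\gamma\ge1$ satisfies* (1.12), *or is sufficiently close to $1$ in terms of $b$ and $B$. Assume* (3.3). *Then there are constants $\Lambda$ and $K$, depending only on $b$, $B$ and $\gamma$, with the following property. Let $(y,\theta_0)$ be quiet, let $m$ be sufficiently large, and put $E=\Lambda\log m$ and $H=(E/m)^{1/2}$. There is a quiet pair $(y',\theta_1)$, with $y_i'=y_i$ for $i\le m$, such that*

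$$|\theta_1-\theta_0|\le KH,\qquad\sum_{i>m}\{\varepsilon_i'(b,\theta_1)-\varepsilon_i^\circ\}^2\le KE, \tag{3.4}$$

*and on $y'$ the design fails at some time $n\ge m$ for $(b,\theta_1)$ or for $(B,\theta_1)$.*

PROOF. We may take $\theta_0=0$. By (3.2) and (3.3), $A_m(b,0)\le\log m$ and $b^2\|x\|_m^2\le\gamma^2\log m$ for large $m$. Let $N=\lceil9\gamma^2m\rceil$, and replace the responses for $m<i\le N$ by

$$y_i=\varepsilon_i^\circ-H.$$

Put $h_i=H(1-m/i)^+$. Then $\bar y_i+h_i$ equals $\bar\varepsilon_i(b,0)+b\bar x_i$ for $i\le m$, and equals $\bar\varepsilon_i^{\,\circ}+(m/i)\{b\bar x_m+O(1/m)\}$ for $m<i\le N$. By Lemma 1, $\|\bar y+h\|_N^2/\log m$ is bounded, for large $m$, by a constant depending only on $\gamma$. We can therefore fix $\Lambda$ so that

$$\|\bar y+h\|_N\le E^{1/2}/10,\qquad2\|x\|_m\le d:=4\gamma^2E^{1/2}/B. \tag{3.5}$$

In particular, $\gamma\|\bar y\|_N/B\le d$.

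Let $n$ be the first time in $[m,N]$ at which the design fails for $(B,0)$, and let $n=N$ if there is none. For $m<k\le n$ there is no failure at time $k-1$, so

$$\|x\|_k\le\gamma\|\bar x-\bar y/B\|_{k-1}\le\gamma\|\bar x\|_k+d.$$

Put $V_k=\|\bar x\|_k^2+d^2$. By (1.14),

$$k(V_k-V_{k-1})=k\bar x_k^{\,2}\le(2\gamma-1)\|\bar x\|_k^2+2d\|\bar x\|_k\le2\gamma V_k.$$

Now $V_m\le2d^2$, and $\prod_{m<k\le N}(1-2\gamma/k)^{-1}\to(3\gamma)^{4\gamma}$ as $m\to\infty$. Thus $V_n\le3(3\gamma)^{4\gamma}d^2$ for large $m$, and

$$b\|x\|_n\le b\gamma(2V_n)^{1/2}\le10\gamma^3(3\gamma)^{2\gamma}E^{1/2}/\kappa. \tag{3.6}$$

We next choose $\theta_1$. If the design fails at time $n$ for $(B,0)$, take $\theta_1=0$. Otherwise $n=N$, and there are two cases.

*Case 1: (1.12) holds.* Then $b\|x\|_N\le E^{1/2}/8$ by (3.6). Take $\theta_1=H/b$. We have

$$\bar\varepsilon_i(b,\theta_1)=(H-h_i)+(\bar y_i+h_i)-b\bar x_i,\qquad\|H-h\|_N^2\le2E.$$

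Hence $A_N(b,\theta_1)^{1/2}\le(\sqrt2+\frac1{10}+\frac14)E^{1/2}<2E^{1/2}$. On the other hand,

$$bC_N(\theta_1)^{1/2}\ge N^{1/2}H-b\|x\|_N\ge(3\gamma-\tfrac18)E^{1/2}>2\gamma E^{1/2}.$$

So the design fails at time $N$ for $(b,\theta_1)$.

*Case 2: $\gamma$ is close to 1.* Assume $\gamma\le2$, so that $9m\le N\le37m$. For $\beta\in\{b,B\}$, put

$$\theta_i^*(\beta)=\bar x_i-\bar y_i/\beta,\qquad\Delta(\beta)=\sum_1^N\{x_{i+1}-\theta_i^*(\beta)\}.$$

By (3.5) and (3.6), $\|\theta^*(\beta)\|_N^2\le K_1E$, where $K_1$ depends only on $b$ and $B$. Since $A_N(\beta,\theta)=\beta^2\|\theta^*(\beta)-\theta\|_N^2$, expansion of the squares gives

$$C_{N+1}(\theta)-A_N(\beta,\theta)/\beta^2\ge-K_1E-2\theta\Delta(\beta). \tag{3.7}$$

We have $\sum_1^Nh_i\ge\frac72mH$, so $|\sum_1^N\bar y_i|\ge2mH$ by (3.5). Also $\Delta(b)-\Delta(B)=(b^{-1}-B^{-1})\sum_1^N\bar y_i$. Hence one of the two slopes has $|\Delta(\beta)|\ge(b^{-1}-B^{-1})mH$.

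For this $\beta$, take $\theta_1=-LH\operatorname{sgn}\Delta(\beta)$, where $2L(b^{-1}-B^{-1})=K_1+1$. The right side of (3.7) is then at least $E$, while $A_N(\beta,\theta_1)/\beta^2\le(2K_1+74L^2)E$. The design therefore fails at time $N$ for $(\beta,\theta_1)$, provided that $(\gamma^2-1)(2K_1+74L^2)<1$.

In all cases, let $y'$ consist of the responses above up to time $n$, continued by $y_i'=b(x_i-\theta_1)+\varepsilon_i^\circ$. The nonzero terms of the sum in (3.4) are $\{H+b(x_i-\theta_1)\}^2$ for $m<i\le n$. So (3.4) follows from (3.6). □

PROOF OF THEOREM 2. Assume (3.3). Start from the quiet pair $(y^0,0)$ generated by the errors $\varepsilon^\circ$. Apply Lemma 5 at times $m_1<m_2<\cdots$ to obtain quiet pairs $(y^j,\theta_j)$, amplitudes $H_j$ and failure times $n_j$. Let $\phi^j=\varepsilon^j(b,\theta_j)-\varepsilon^\circ$, a sequence with finitely many nonzero terms.

At each step, choose $m_{j+1}>n_j$ so large that $H_{j+1}\le H_j/2$ and $\sum_i(\phi_i^j)^2\le\log m_{j+1}$. Require also that the failure at time $n_j$ persist when $\theta_j$ is moved by at most $2KH_{j+1}$.

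The sequences $y^j$ converge termwise to some $y$, and $\theta_j\to\theta$ with $|\theta-\theta_j|\le2KH_{j+1}$. On $y$, the design fails infinitely often for $(b,\theta)$ or for $(B,\theta)$. It remains to show that both error sequences belong to $\mathcal E$.

For $i\le m_j$ we have $\phi_i^j=\phi_i^{j-1}+b(\theta_j-\theta_{j-1})$. With (3.4), this gives $\sum_i(\phi_i^j)^2=O(\log m_j)$, uniformly in $j$. For $m_j\le n\le m_{j+1}$, therefore,

$$\|\varepsilon(b,\theta)-\varepsilon^\circ\|_n\le\|\phi^j\|_n+2bKn^{1/2}H_{j+1}=O((\log n)^{1/2}),$$

because $nH_{j+1}^2\le\Lambda\log n$. Thus $\varepsilon(b,\theta)\in\mathcal E$, and (3.3) gives $C_n(\theta)=O(\log n)$. Consequently

$$\varepsilon(B,\theta)=\varepsilon(b,\theta)-(B-b)(x-\theta)$$

also belongs to $\mathcal E$. The infinitely many failures now contradict (3.3). □

REMARK. The errors in Theorem 2 are constructed from the design. Randomized levels can identify a slope when the errors are independent of the randomization (cf. [5]), and we make no assertion about that setting.

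## 4. A design that attains the lower bound for large κ.

The design of this section differs from (1.9)–(1.10). While the responses show no positive correlation with its movements, it enlarges those movements at about the fastest rate that Section 3 permits. When such correlation appears, it moves toward the estimated root.

Put

$$v_n=x_n-\bar x_n,\qquad a_n=\bar v_n=\bar x_n-\bar{\bar x}_n,\qquad e_n=\bar y_n-\bar{\bar y}_n.$$

For $n\ge2$ we have $v_n=(1-1/n)(x_n-\bar x_{n-1})$, so a design may be specified through the $v_n$.

Fix $0<\alpha<1/20$, and let $h=\alpha^2/64$ and $\Phi=160/(\alpha^2h^3)$. Let $\rho$ be sufficiently large in terms of $\alpha$. In this section $K$ denotes constants depending only on $\alpha$. Let $m_0=\lceil2\rho^2\rceil$ and $m_{j+1}=m_j+\lceil hm_j\rceil$. Block $j$ consists of the integers in $(m_j,m_{j+1}]$, and its length lies between $hm_j$ and $2hm_j$.

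Take $v_n=0$ for $n\le m_0$, and let $Y_*=1+m_0\bar{\bar y}_{m_0}^{\,2}$. For $n\ge m_0$, define

$$X_n=\|a\|_n^2,\qquad Y_n=Y_*+\|e\|_n^2,\qquad r_n=(X_nY_n)^{-1/2}\sum_1^na_ie_i,$$

with $r_n=0$ if $X_n=0$. We write $X(j)$ and $Y(j)$ for the values at $m=m_j$, and put $k_j=m_j^{1/2}|\bar{\bar y}_{m_j}|$.

Block $j$ is a *control block* if $r_m>\alpha$ and $b^2X(j)\le4Y(j)$. Throughout such a block we set

$$v_n=u_j:=-a_m-\hat c_j\bar{\bar y}_m,\qquad\hat c_j=\{X(j)/Y(j)\}^{1/2}. \tag{4.1}$$

Otherwise it is a *probing block*, and we set

$$v_n=u_j+\rho a_{n-1}I[r_{n-1}\le\alpha],\qquad u_j^2=\Phi\{X(j)+Y(j)/B^2\}/m, \tag{4.2}$$

where $u_j$ has the sign of $a_m$, and is positive if $a_m=0$. A block is *fast* if $r_{n-1}\le\alpha$ for every $n$ in it. Every fast block is a probing block.

The next two lemmas hold for every sequence of responses.

**LEMMA 6.** *In every block,*

$$X(j+1)-X(j)\ge h^3m_j(a_{m_j}^2+u_j^2)/40. \tag{4.3}$$

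*Hence $X(j+1)\ge4\alpha^{-2}\{X(j)+Y(j)/B^2\}$ in a probing block, and $X(j+1)\ge4\alpha^{-2}X(j)$ in a control block with $k_j^2\ge2\Phi Y(j)$. In a fast block,*

$$X(j+1)\ge(m_{j+1}/m_j)^{2(1-\alpha)\rho}X(j). \tag{4.4}$$

PROOF. Write $m,m',u$ for $m_j,m_{j+1},u_j$. Since $na_n=(n-1)a_{n-1}+v_n$, blocks of both kinds have $|na_n|\ge|ma_m+(n-m)u|$. For $l\ge2$,

$$\sum_{i=1}^l(s+iu)^2=l\{s+(l+1)u/2\}^2+l(l^2-1)u^2/12\ge l(s^2+l^2u^2)/34.$$

Taking $s=ma_m$ and $l=m'-m$ gives (4.3). The two consequences follow from (4.2) and, for a control block, from $m(a_m^2+u^2)\ge\hat c_j^2k_j^2/2$.

In a fast block,

$$|a_n|+\frac{|u|}{\rho-1}=\Big(1+\frac{\rho-1}n\Big)\Big(|a_{n-1}|+\frac{|u|}{\rho-1}\Big).$$

Since $m\ge2\rho^2$, it follows that $|a_n|\ge|u|\{\frac12(n/m)^{\rho-1}-1\}/(\rho-1)$. For large $\rho$, the integers in $[m'(1-1/\rho),m']$ lie in the block and number at least $m/\rho$. For these $n$ we have $|a_n|\ge|u|(m'/m)^{\rho-1}/(10\rho)$. As $mu^2\ge X(j)$,

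$$X(j+1)\ge X(j)(m'/m)^{2\rho-2}/(100\rho^3).$$

This implies (4.4) for large $\rho$, because $m'/m\ge1+h$. □

**LEMMA 7.** *Let $\lambda=(1+\alpha)/\{2(1-\alpha)\rho\}$ and $\Gamma_j=1+B^2X(j)/Y(j)$. Then for every $j$,*

$$k_j^2\le KY(j)\Gamma_j^\lambda. \tag{4.5}$$

PROOF. Let $i_0\le j$ be the last index with $k_{i_0}^2\le2\Phi Y(i_0)$. It exists because $k_0^2\le Y_*$, and we may assume $i_0<j$. Fix $i$ with $i_0<i\le j$. By Lemma 6, each of the blocks $i,\dots,j-1$ multiplies $X$ by at least $4\alpha^{-2}$.

Suppose that block $l$, where $i<l<j$, is not fast. Then $r_n>\alpha$ for some $n\in[m_l,m_{l+1})$. Split the sum defining $r_n$ at $m_{l-1}$ and apply the Schwarz inequality to each part. This gives

$$\alpha<\{X(l-1)/X_n\}^{1/2}+\{1-Y(l-1)/Y_n\}^{1/2}.$$

The first term is at most $\alpha/2$, so $\log\{Y(l+1)/Y(l-1)\}\ge\alpha^2/4$. Hence at most $1+8\alpha^{-2}\log\{Y(j)/Y(i)\}$ of the blocks $i,\dots,j-1$ are not fast. Every block contributes at most $2h$ to $\log(m_j/m_i)$.

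The first fast block among them, if there is one, ends with $X\ge Y(i)/B^2$, and (4.4) applies to the later ones. Therefore

$$\log\frac{m_j}{m_i}\le4h+\frac14\log\frac{Y(j)}{Y(i)}+\frac{\log\Gamma_j+\log\{Y(j)/Y(i)\}}{2(1-\alpha)\rho}.$$

For large $\rho$, the total coefficient of $\log\{Y(j)/Y(i)\}$ is at most $\frac12$. Multiplying by $1+\alpha$ and exponentiating, we obtain

$$(m_j/m_i)^{1+\alpha}Y(i)\le KY(j)\Gamma_j^\lambda. \tag{4.6}$$

Since $\bar{\bar y}_n-\bar{\bar y}_{n-1}=e_n/(n-1)$, the change in $\bar{\bar y}$ over block $i-1$ is at most $K\{Y(i)/m_i\}^{1/2}$ in absolute value. The same bound, with $i=i_0+1$, holds for $|\bar{\bar y}_{m_{i_0}}|$. Thus, by (4.6),

$$k_j\le K\sum_{i_0<i\le j}\{Y(i)m_j/m_i\}^{1/2}\le K\{Y(j)\Gamma_j^\lambda\}^{1/2}\sum_{i\le j}(m_i/m_j)^{\alpha/2}.$$

The last sum is at most $K$. □

PROOF OF THEOREM 3. Theorem 2 shows that $R(\kappa)>1$. It also gives the asymptotic lower bound, since $\gamma=\log\kappa/(2\log\log\kappa)$ satisfies (1.12) for large $\kappa$.

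For the upper bound, use the design (4.1)–(4.2) and fix $n>m_0$. Put $\xi_i=x_i-\theta$, $S=\|\xi\|_n$ and $A=A_{n-1}+Y_*$. The levels $x_1,\dots,x_n$ do not depend on $\varepsilon_n$, so in bounding $S$ we may suppose that $\bar\varepsilon_n=0$.

Since $e-\beta a=\bar\varepsilon-\bar{\bar\varepsilon}$, (1.13) gives

$$Y_l-2\beta r_l(X_lY_l)^{1/2}+\beta^2X_l\le A\qquad(m_0\le l\le n).$$

Consequently

$$|Y_l^{1/2}-\beta X_l^{1/2}|\le A^{1/2},\qquad\text{and}\qquad(1-\alpha^2)\beta^2X_l\le A\ \text{ if } r_l\le\alpha. \tag{4.7}$$

Let $J$ be the last index with $m_J<n$ and $\alpha^2\beta^2X(J)<A$. It exists because $X(0)=0$. Put $n_1=\min(n,m_{J+1})$. We bound separately the cost after $n_1$ and the cost up to $n_1$.

*The cost after $n_1$.* Let $j>J$ and $m=m_j<n$. By (4.7), block $j$ is a control block and $|\beta\hat c_j-1|\le2\alpha$. For $i$ in this block, (4.1) gives

$$\xi_i=(1-\beta\hat c_j)\bar{\bar\xi}_m-\hat c_j\bar{\bar\varepsilon}_m+(\bar\xi_i-\bar\xi_m). \tag{4.8}$$

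For any sequence $f$ we have $|\bar f_i-\bar f_m|\le m^{-1}\sum_{m<l\le i}|f_l-\bar f_l|$. Let $i$ range over $(m_0,n]$, with $m$ denoting the left endpoint of its block. By the Schwarz inequality and Lemma 1, the sequence $\bar f_i-\bar f_m$ has norm at most $2h\|f\|_n$. The sequence $\bar f_m$ therefore has norm at most $3\|f\|_n$. Applying these bounds in (4.8), with $f=\bar\xi$, $\bar\varepsilon$ and $\xi$, we get

$$\Big(\sum_{n_1<i\le n}\xi_i^2\Big)^{1/2}\le14\alpha S+6A^{1/2}/\beta. \tag{4.9}$$

*The cost up to $n_1$.* Here we use $\xi=v+\bar\xi$. By the definition of $J$ and (4.7), both $\beta^2X(J)$ and $Y(J)$ are at most $KA$. Lemma 7 then gives

$$k_J^2\le KY(J)^{1-\lambda}\{Y(J)+B^2X(J)\}^\lambda\le K\kappa^{2\lambda}A.$$

By (1.13), $\|\bar y\|_{m_J}^2\le k_J^2+2Y(J)$. Up to time $m_J$ we use $\beta\bar\xi=\bar y-\bar\varepsilon$, and in block $J$ we use $i\bar\xi_i^{\,2}\le S^2$. Thus

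$$\|\bar\xi\|_{n_1}\le K\kappa^\lambda A^{1/2}/\beta+(2h)^{1/2}S. \tag{4.10}$$

The terms $\rho a_{i-1}I[r_{i-1}\le\alpha]$ in $v$ have norm at most $\rho X_l^{1/2}$, where $l$ is the last index in $[m_0,n)$ with $r_l\le\alpha$. This is bounded by means of (4.7).

It remains to bound the constant terms $u_j$. By (4.3), the blocks $j<J$ contribute at most $KX(J)$ to their squared norm. Block $J$ contributes at most $2hm_Ju_J^2$, which is at most $KA/\beta^2$ if it is a probing block. If it is a control block, then $\Gamma_J\le1+4\kappa^2$, and $m_Ja_{m_J}^2\le\|v\|_n^2\le S^2$ by Lemma 1. In that case Lemma 7 gives

$$2hm_Ju_J^2\le4hS^2+4hX(J)k_J^2/Y(J)\le4hS^2+K\kappa^{2\lambda}A/\beta^2.$$

Hence

$$\|v\|_{n_1}\le\{\rho(1-\alpha^2)^{-1/2}+K\kappa^\lambda\}A^{1/2}/\beta+2h^{1/2}S. \tag{4.11}$$

Adding (4.9), (4.10) and (4.11), and recalling that $h^{1/2}=\alpha/8$, we obtain for every $n>m_0$

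$$(1-15\alpha)\,\beta C_n^{1/2}\le\{\rho(1-\alpha^2)^{-1/2}+K\kappa^\lambda\}(A_{n-1}+Y_*)^{1/2}. \tag{4.12}$$

Since $Y_*$ does not depend on $n$, this proves that $R(\kappa)<\infty$. For large $\kappa$, take

$$\rho=\frac{1+2\alpha}{1-\alpha}\cdot\frac{\log\kappa}{2\log\log\kappa}.$$

Then $\kappa^\lambda=(\log\kappa)^{(1+\alpha)/(1+2\alpha)}=o(\rho)$. Letting $\kappa\to\infty$ and then $\alpha\to0$ in the bound for $R(\kappa)$ given by (4.12) completes the proof. □
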